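# RUIN OF THE EMPIRICAL LOG-OPTIMAL PORTFOLIO WITH SHORT SALES

Claude

*Autonomous unpublished manuscript*

We allow the empirical log-optimal portfolio to sell short in an i.i.d. market of $m$ stocks without arbitrage or redundant stocks. Once defined, it is ruined on only finitely many days if and only if the stock returns, divided by the log-optimal return, have mean one and finite variance. The probability of ruin on day $n$ is at most $3.62(m-1)/n$, and some lognormal markets attain this order.

## 1. Introduction

Consider $m\ge2$ stocks, and write $\mathbf X=(X_1,\dots,X_m)$ for the factors by which one day multiplies their prices, where $X_j\ge0$ and $\mathbf X\ne\mathbf 0$. Throughout, the daily vectors $\mathbf X_1,\mathbf X_2,\dots$ are independent copies of $\mathbf X$. Put $d=m-1$, $\mathbf e=(1,\dots,1)$ and

$$B=\{\mathbf b:\mathbf{be}=1\},\qquad B_0=\{\mathbf v:\mathbf{ve}=0\}.$$

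A portfolio is any $\mathbf b\in B$, and its negative entries are short sales. One day multiplies the capital by $\mathbf{bX}$, so the investor is ruined if $\mathbf{bX}\le0$. We always assume that there is no arbitrage and no redundant stock:

$$P(\mathbf{vX}<0)>0\quad\text{for every nonzero }\mathbf v\in B_0.\tag{A}$$

Set $\ln t=-\infty$ for $t\le0$. The function $W(\mathbf b)=E\ln(\mathbf{bX}/\mathbf{eX})$ is upper semicontinuous and finite at $\mathbf e/m$. By (A), it equals $-\infty$ outside a compact set and is strictly concave where finite. Its unique maximizer $\mathbf b^*$ is the log-optimal portfolio. We write

$$\mathbf Y=\frac{\mathbf X}{\mathbf b^*\mathbf X},\qquad \mathbf Y_i=\frac{\mathbf X_i}{\mathbf b^*\mathbf X_i},\qquad S_n^*=\prod_{i=1}^n\mathbf b^*\mathbf X_i .$$

Differentiating $W$ towards the $j$th stock gives the familiar inequality $EY_j\le1$. For background see [1]–[3].

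Morvai [4] forbids short sales and replaces the unknown distribution by the empirical one. He proves that this attains the growth rate of the best constant portfolio, even in stationary ergodic markets, if $E|\ln X_j|<\infty$ for all $j$; see also [5]. Short sales are treated in [6] and [7], where known bounds on the returns are used to exclude every portfolio that could be ruined.

An investor who has only the data can exclude just those portfolios that would have been ruined in the past. Our goal is to find out how often this fails, and in which markets it eventually stops failing.

## 2. The empirical log-optimal portfolio with short sales

Call a finite family of return vectors *arbitrage-free* if every nonzero $\mathbf v\in B_0$ has a negative product with one of them. Let $\tau$ be the first $n$ for which $\mathbf X_1,\dots,\mathbf X_n$ is arbitrage-free. By (A) and compactness of the unit sphere of $B_0$, $\tau<\infty$ a.s. For $n\ge\tau$ the portfolio

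$$\hat{\mathbf b}_n=\arg\max_{\mathbf b\in B}\sum_{i=1}^n\ln\mathbf{bX}_i$$

exists, is unique, and satisfies

$$\sum_{i=1}^n\frac{\mathbf X_i}{\hat{\mathbf b}_n\mathbf X_i}=n\mathbf e.\tag1$$

Day $n$ is a *ruin day* if $n>\tau$ and $\hat{\mathbf b}_{n-1}\mathbf X_n\le0$. Let $D_n$ be the number of ruin days up to day $n$.

**THEOREM 1.** Suppose the market is i.i.d. and satisfies (A). If

$$EY_j=1\quad\text{and}\quad EY_j^2<\infty\qquad\text{for }j=1,\dots,m,\tag2$$

then $D_\infty<\infty$ a.s. Otherwise $D_\infty=\infty$ a.s.

The first half of (2) says that $1/\mathbf b^*\mathbf X$ prices every stock correctly, which is known not to be automatic [8].

For example, let $\mathbf X=(1,Z)$, where $Z$ has support $[0,\infty)$ and $EZ\le1$. Then $\mathbf b^*=(1,0)$, and ruin stops exactly when $EZ=1$ and $EZ^2<\infty$. Bounded returns do not guarantee that it stops. If $Z$ has density $\frac38(2-z)^2$ on $(0,2)$, then $\mathbf b^*=(2,-1)$ and $EY_1=3/4$.

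**THEOREM 2.** Let $\gamma=(5+\sqrt5)/2<3.62$. In every i.i.d. market satisfying (A),

$$P(n\text{ is a ruin day})\le\frac{\gamma(m-1)}n\quad\text{for all }n,\qquad \limsup_{n\to\infty}\frac{D_n}{\ln n}\le\gamma(m-1)\quad\text{a.s.}$$

**THEOREM 3.** Suppose the market is i.i.d. and $(\ln(X_j/X_m))_{j<m}$ has a nondegenerate normal law. Suppose that $b_j^*=0$ for exactly $k\ge1$ stocks, and that $EY_j<1$ for each of them. Then

$$\lim_{n\to\infty}nP(n\text{ is a ruin day})=k,\qquad \lim_{n\to\infty}\frac{D_n}{\ln n}=k\quad\text{a.s.}$$

If $E(X_j/X_m)<1$ for all $j<m$, then $k=m-1$. So Theorem 2 is sharp up to the factor $\gamma$, which we do not claim to be optimal. If instead $\mathbf b^*$ has positive weight in every stock, then (2) holds and $D_\infty<\infty$.

Morvai's conclusion can be recovered if the trading account has limited liability and a small reserve is kept outside it. Let $\mathbf u=\mathbf e/m$ and $\hat S_n=\prod_{i\le n}r_i$, where $r_i=\mathbf{uX}_i$ for $i\le\tau$ and

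$$r_i=\Big(1-\frac1i\Big)(\hat{\mathbf b}_{i-1}\mathbf X_i)^++\frac1i\,\mathbf{uX}_i\qquad\text{for }i>\tau .$$

**THEOREM 4.** In every i.i.d. market satisfying (A), this limited-liability capital satisfies, almost surely,

$$\ln\hat S_n\ge\max_{\mathbf b\in B}\sum_{i=1}^n\ln\mathbf{bX}_i-O(\ln^2n),\qquad \lim_{n\to\infty}\frac1n\ln\frac{\hat S_n}{S_n^*}=0 .$$

Equation (1) is a form of the multiplier equation of Owen's empirical likelihood [9]. Schennach [10] showed that the usual asymptotics of that method can fail under misspecification. For one misspecified constraint, and under tail conditions, Ghosh and Chaudhuri [11] showed that a single extreme observation receives an exceptional weight. Lemma 8 below finds exactly $k$ such observations in our multidimensional lognormal setting.

Theorem 2 resembles the bound of Calafiore and Campi [12] on the violation probability of sampled convex programs, and uses the same leave-one-out symmetry. Their count of support constraints needs a fixed objective, whereas here every observation moves the solution. We know of no earlier criterion like Theorem 1. Its sufficiency part follows from Owen's estimate of the multiplier and a theorem of Heyde [13]. The main work is necessity, in Lemmas 5–7.

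All four statements are unchanged if each $\mathbf X_i$ is multiplied by a positive number. We write $|\cdot|$ for the Euclidean norm of $\mathbb R^m$.

*Lemma 1.* $\hat{\mathbf b}_n\to\mathbf b^*$ a.s.

*Proof.* We use Wald's argument. Normalize so that $\mathbf{eX}=1$. The sequence stays in the bounded set $\{\mathbf b\in B:\mathbf{bX}_i>0,\ i\le\tau\}$. By monotone convergence, every $\mathbf b\ne\mathbf b^*$ has a neighbourhood $O$ with $E\sup_{\mathbf b'\in O}\ln\mathbf b'\mathbf X<W(\mathbf b^*)$. For each integer $l$, finitely many of these cover $\{1/l\le|\mathbf b-\mathbf b^*|\le l\}$. By the strong law, $\hat{\mathbf b}_n$ eventually avoids this set. ∎

Let $\mathbf x_1,\dots,\mathbf x_N$ be an arbitrage-free family with maximizer $\hat{\mathbf b}$. On $B_0$ we use the local norm of interior-point theory,

$$\|\mathbf v\|_N^2=\sum_{i=1}^N\Big(\frac{\mathbf{vx}_i}{\hat{\mathbf b}\mathbf x_i}\Big)^2 .$$

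When the family is fixed, we drop the subscript and identify $B_0$ with $\mathbb R^d$ through an orthonormal basis for this norm. Then $\mathbf{vx}_i/\hat{\mathbf b}\mathbf x_i=\mathbf{vy}_i$ for vectors $\mathbf y_i\in\mathbb R^d$ which, by (1), satisfy

$$\sum_i\mathbf y_i=\mathbf 0,\qquad\sum_i\mathbf y_i\mathbf y_i^T=I.\tag3$$

Put $h_i=\|\mathbf y_i\|^2$ and $H_N=\max_ih_i$. Note that $\sum_i h_i=d$. The maximizer of an arbitrage-free subfamily $A$ is $\hat{\mathbf b}+\mathbf v$, where $\mathbf v$ maximizes

$$L_A(\mathbf v)=\sum_{i\in A}\ln(1+\mathbf{vy}_i).$$

If the family without $\mathbf x_i$ is arbitrage-free, denote its maximizer by $\hat{\mathbf b}^{(i)}$. Call $i$ *critical* if, in addition, $\hat{\mathbf b}^{(i)}\mathbf x_i\le0$.

*Lemma 2.* Suppose $\hat{\mathbf b}^{(i)}$ is defined, and put $\alpha=1-\hat{\mathbf b}^{(i)}\mathbf x_i/\hat{\mathbf b}\mathbf x_i$. Then

$$0\le\min(\alpha,1)\le\gamma h_i .$$

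If $\alpha\le1$, then $\hat{\mathbf b}^{(i)}\mathbf x_s\ge\hat{\mathbf b}\mathbf x_s/3$ for all $s\ne i$.

*Proof.* Let $\mathbf v=\hat{\mathbf b}^{(i)}-\hat{\mathbf b}$ and $a_s=\mathbf{vy}_s$. We have $\sum_{s\ne i}a_s=\alpha$ by (3), and $\sum_{s\ne i}a_s/(1+a_s)=0$ by optimality. If $\alpha>1$, replace $\mathbf v$ by $\mathbf v/\alpha$. The first sum then becomes 1, and the second is nonnegative by concavity. With $\beta=\min(\alpha,1)$, subtraction gives in both cases

$$a_i=-\beta,\qquad\sum_{s\ne i}\frac{a_s^2}{1+a_s}\le\beta\le1 .$$

Thus $\beta\ge0$. For $s\ne i$ we also get $a_s^2\le1+a_s$, that is,

$$\frac{3-\sqrt5}2\le1+a_s\le\frac{3+\sqrt5}2=\gamma-1 .$$

This proves the last assertion. It also gives $\|\mathbf v\|^2\le\beta^2+(\gamma-1)\beta\le\gamma\beta$. Hence $\beta^2\le h_i\|\mathbf v\|^2\le\gamma h_i\beta$. ∎

Let $K_n$ be the number of critical indices of $\mathbf X_1,\dots,\mathbf X_n$, with $K_n=0$ for $n<\tau$. Lemma 2 gives $K_n\le\gamma d$.

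Let $\mathcal E_n$ be the $\sigma$-field generated by the empirical distribution of the first $n$ days and by $\mathbf X_{n+1},\mathbf X_{n+2},\dots$. These $\sigma$-fields decrease, and conditioning on $\mathcal E_n$ means averaging over the orders of the first $n$ days. The indicator $I_n$ of ruin on day $n$ is $\mathcal E_{n-1}$-measurable. Therefore

$$E(I_n\mid\mathcal E_n)=\frac{K_n}n\le\frac{\gamma d}n,\qquad E(I_sI_n\mid\mathcal E_n)\le\frac{(\gamma d)^2}{sn}\quad(s<n).\tag4$$

*Lemma 3.* Let $\xi_n\in[0,1]$ be $\mathcal E_{n-1}$-measurable, with $p_n=E(\xi_n\mid\mathcal E_n)\le C/n$. Then $\sum_{i\le n}(\xi_i-p_i)=o(\ln n)$ a.s.

*Proof.* The terms are orthogonal, so the sum has second moment $O(\ln n)$. Chebyshev's inequality and the Borel–Cantelli lemma give the assertion along $n_l=\lceil\exp(l^2)\rceil$. It extends to all $n$ because $\sum\xi_i$ is nondecreasing and $\sum_{n_l<i\le n_{l+1}}p_i=O(l)$. ∎

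*Lemma 4.* Let $\mathbf g=\sum_{i\in A}\mathbf y_i$. Suppose that $\sum_{i\in A}\mathbf y_i\mathbf y_i^T\succeq I/3$ and $6\|\mathbf g\|\sqrt{H_N}\le1$. If $\mathbf v$ maximizes $L_A$, then $\|\mathbf v\|\le6\|\mathbf g\|$, and so $\max_i|\mathbf{vy}_i|\le6\|\mathbf g\|\sqrt{H_N}$.

*Proof.* As in [9], stationarity gives

$$\|\mathbf v\|\,\|\mathbf g\|\ge\mathbf{vg}=\sum_{i\in A}\frac{(\mathbf{vy}_i)^2}{1+\mathbf{vy}_i}\ge\frac{\|\mathbf v\|^2}{3(1+\sqrt{H_N}\|\mathbf v\|)} .$$

Hence $\|\mathbf v\|\le3\|\mathbf g\|+\|\mathbf v\|/2$. ∎

Lemma 2 shows that ruin requires a large $h_i$. The next lemma is a converse for random subsamples.

*Lemma 5.* Fix $\varepsilon>0$ and $0<p<1$. Consider a sequence of systems (3) in $\mathbb R^d$ with $N\to\infty$ and $H_N\ge\varepsilon$. Let $A$ contain each index independently with probability $p$. Let $q_N(p)$ be the probability that no maximizer of $L_A$ over $\mathbb R^d$ lies in

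$$\Pi=\{\mathbf v:1+\mathbf{vy}_i>0\text{ for all }i\le N\}.$$

Then $\liminf q_N(p)>0$.

*Proof.* It suffices to prove this along a further subsequence of any given subsequence. Order the vectors by decreasing length, so that $\|\mathbf y_i\|^2\le d/i$. We may assume that $\mathbf y_i\to\mathbf z_i$ for every $i$. Then $\mathbf z_1\ne\mathbf 0$, and $\Sigma=I-\sum_i\mathbf z_i\mathbf z_i^T$ is positive semidefinite. Put

$$U=\ker\Sigma,\qquad V=\Big\{\mathbf v\in U:\sum_i|\mathbf{vz}_i|<\infty\Big\},\qquad\Gamma=\{\mathbf v\in U:\mathbf{vz}_i\ge0\text{ for all }i\}.$$

Let $\pi_U,\pi_V$ be the orthogonal projections onto the subspaces $U,V$. Then $\sum_i\|\pi_V\mathbf z_i\|<\infty$. Call $\mathbf w\in\mathbb R^d$ *admissible* if $\pi_V\mathbf w=-p\sum_i\pi_V\mathbf z_i$.

*Step 1.* We steer the sum of the short vectors, in the spirit of the Lévy–Steinitz rearrangement theorem. Fix a finite set $F$ of indices, an admissible $\mathbf w$, and $\eta>0$. Write $A'=A\setminus F$ and $\mathbf g=\sum_{A'}\mathbf y_i$. Let $\Omega_\eta$ be the event that $F\subset A$ and

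$$\max_{A'}\|\mathbf y_i\|\le\eta,\quad\|\mathbf g-\mathbf w\|\le2\sqrt d,\quad\|\pi_U(\mathbf g-\mathbf w)\|\le\eta,\quad\Big\|\sum_{A'}\mathbf y_i\mathbf y_i^T-p\Sigma\Big\|\le\eta,$$

where matrices carry the Frobenius norm. We show that $\liminf P(\Omega_\eta)>0$.

Take a small $\delta<\min(p,1-p)$. Choose $l$ so large that $F\subset\{1,\dots,l\}$ and

$$d^2/l\le\delta^2,\qquad\sum_{i>l}\|\mathbf z_i\|^2\le\delta^2,\qquad\sum_{i>l}\|\pi_V\mathbf z_i\|\le\delta .$$

Then $\mathbf r=\mathbf w+p\sum_{i\le l}\mathbf z_i$ is within $\delta$ of $V^\perp$. The vectors

$$\sum_{l<i\le l'}t_i\mathbf z_i+\Sigma\mathbf a\qquad(l'>l,\ |t_i|\le\delta,\ \mathbf a\in\mathbb R^d)$$

form a convex set containing $\mathbf 0$, on which every linear functional $\mathbf v\notin V$ is unbounded above. By separation, its closure contains $V^\perp$. Choose one of these vectors within $2\delta$ of $\mathbf r$. Increase $l'$, using zero coefficients, until $\|\mathbf a\|\sqrt{d/l'}\le\delta$ and $\|\mathbf a\|\sum_{i>l'}\|\mathbf z_i\|^2\le\delta$. For $l'<i\le N$ put $t_i=\mathbf{ay}_i$. Then all $|t_i|\le\delta$, and $\sum t_i^2\le l'+\|\mathbf a\|^2$.

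Let $Q$ be the law under which $A\cap\{1,\dots,l\}=F$ and each $i>l$ is included independently with probability $p+t_i$. The quantity

$$E\Big(\frac{dQ}{dP}\Big)^2=\frac1{P(A\cap\{1,\dots,l\}=F)}\prod_{i>l}\Big(1+\frac{t_i^2}{p(1-p)}\Big)$$

is bounded in $N$. By the Cauchy–Schwarz inequality, it is enough to show that $Q(\Omega_\eta)\ge1/2$ for large $N$.

By (3),

$$E_Q\mathbf g=-p\sum_{i\le l}\mathbf y_i+\sum_{l<i\le l'}t_i\mathbf y_i+\Big(I-\sum_{i\le l'}\mathbf y_i\mathbf y_i^T\Big)\mathbf a,$$

and the limit of this vector is within $3\delta$ of $\mathbf w$. The total variance of $\mathbf g$ is at most $d/4$. That of $\pi_U\mathbf g$ is at most

$$\dim U-\sum_{i\le l}\|\pi_U\mathbf y_i\|^2\longrightarrow\sum_{i>l}\|\pi_U\mathbf z_i\|^2\le\delta^2 .$$

The matrix $\sum_{A'}\mathbf y_i\mathbf y_i^T$ has mean within $\delta^2+d\delta+o(1)$ of $p\Sigma$, and total variance at most $\sum_{i>l}\|\mathbf y_i\|^4\le\delta^2$. Finally, $\max_{A'}\|\mathbf y_i\|\le\delta$. For small enough $\delta$, Chebyshev's inequality gives $Q(\Omega_\eta)\ge1/2$.

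*Step 2.* We choose $F$ and $\mathbf w$.

(a) Suppose $U=\{\mathbf 0\}$, so that every vector is admissible. Take $F=\emptyset$ and $\mathbf w=-t\Sigma\mathbf z_1$, with $t$ so large that $\mathbf z_1\Sigma^{-1}\mathbf w'<-p$ whenever $\|\mathbf w'-\mathbf w\|\le2\sqrt d$.

(b) Suppose $U\ne\{\mathbf 0\}$. Take the admissible vector

$$\mathbf w=-p\sum_{i\le s}\mathbf z_i-p\sum_{i>s}\pi_V\mathbf z_i .$$

A unit vector $\mathbf v\in\Gamma$ has $0\le\mathbf{vz}_i\le1$ and $\sum(\mathbf{vz}_i)^2=1$. Hence, for a large fixed $s$,

$$\mathbf{vw}\le-p\Big(1-\sum_{i>s}\|\mathbf z_i\|^2-\sum_{i>s}\|\pi_V\mathbf z_i\|\Big)<0$$

for all such $\mathbf v$. If $\pi_U\mathbf w\ne\mathbf 0$, take $F=\emptyset$. Otherwise take $F=\{j\}$, where $\pi_U\mathbf z_j\ne\mathbf 0$.

*Step 3.* We show that for some $\eta$ and all large $N$, the event $\Omega_\eta$ excludes a maximizer in $\Pi$. With Step 1 this proves the lemma.

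Otherwise there are $\eta\to0$, $N\to\infty$, sets $A\in\Omega_\eta$ and maximizers $\mathbf v_N\in\Pi$. We may assume that $\mathbf g\to\mathbf w'$, where $\|\mathbf w'-\mathbf w\|\le2\sqrt d$ and $\pi_U\mathbf w'=\pi_U\mathbf w$. By Taylor's formula,

$$L_{A'}(\mathbf v)\to\mathbf{vw}'-\tfrac p2\,\mathbf v\Sigma\mathbf v$$

uniformly on bounded sets, and the gradients converge in the same sense.

Suppose that $\|\mathbf v_N\|\to\infty$ and $\mathbf v_N/\|\mathbf v_N\|\to\mathbf v$ along a subsequence. Since $\mathbf v_N\in\Pi$, all $\mathbf{vz}_i\ge0$. By concavity, $L_A\ge0$ on the segment from $\mathbf 0$ to $\mathbf v_N$. Therefore

$$\sum_{i\in F}\ln(1+t\,\mathbf{vz}_i)+t\,\mathbf{vw}'-\tfrac p2t^2\,\mathbf v\Sigma\mathbf v\ge0\qquad\text{for all }t>0 .$$

Thus $\mathbf v$ is a unit vector in $\Gamma$ with $\mathbf{vw}=\mathbf{vw}'\ge0$. This is impossible in both cases.

So we may assume that $\mathbf v_N\to\mathbf v$. Stationarity gives

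$$\sum_{i\in F}\frac{\mathbf y_i}{1+\mathbf v_N\mathbf y_i}\longrightarrow p\Sigma\mathbf v-\mathbf w' .$$

In case (a), $\mathbf v=\Sigma^{-1}\mathbf w'/p$ and $\mathbf{vz}_1<-1$, contrary to $\mathbf v_N\in\Pi$. In case (b), apply $\pi_U$, which turns the right side into $-\pi_U\mathbf w$. If $F=\emptyset$, the left side is zero and the right side is not. If $F=\{j\}$, the right side is zero and the left side stays away from zero. ∎

*Lemma 6.* If $D_\infty<\infty$ a.s., then $H_N\to0$ a.s.

*Proof.* Let $R_M$ be the event that $\tau\ge M$ or some day $n\ge M$ is a ruin day. Then $P(R_M)\to0$. By reverse martingale convergence and the Hewitt–Savage law, almost surely

$$P(R_M\mid\mathcal E_N)\to P(R_M)\quad\text{for every }M.\tag5$$

Fix an outcome with $\tau<\infty$ for which (5) holds, and suppose that $H_N\ge\varepsilon$ along a subsequence. Put its first $N$ vectors in random order by giving them independent uniform arrival times in $(0,1)$. Let $P'$ and $E'$ refer to these times, and let $A_p$ be the set of indices arriving before time $p$.

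Call a set of indices *good* if it is arbitrage-free and has at least $N/4$ elements. By the law of large numbers and (5), $\limsup P'(A_{1/3}\text{ is not good})\le P(R_M)$ for every $M$. So this probability tends to zero.

Let $\Delta$ be the number of ruin days in $(N/4,N]$ in the new order. If $A_p$ is good and the maximizer of $L_{A_p}$ is outside $\Pi$, then some vector outside $A_p$ ruins the corresponding portfolio. Conditioning on the arrival time of each index, we obtain

$$\begin{aligned}E'\Delta&\ge\int_{1/3}^{2/3}\sum_iP'\big(A_p\setminus\{i\}\text{ is good and its maximizer is ruined by }\mathbf X_i\big)\,dp\\&\ge\int_{1/3}^{2/3}q_N(p)\,dp-o(1).\end{aligned}$$

By Lemma 5 and Fatou's lemma, $\liminf E'\Delta>0$ along the subsequence. By (4), $E'\Delta^2\le4\gamma d+(4\gamma d)^2$. Hence

$$P'(\Delta\ge1)\ge\frac{(E'\Delta)^2}{E'\Delta^2}\ge c>0$$

for infinitely many $N$. Now (5) gives $P(R_M)\ge c$ for every $M$, a contradiction. ∎

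*Lemma 7.* If $H_N\to0$ a.s., then there is a constant $C$ such that, for all large $n$,

$$P\big(n\ge\tau,\ \|\hat{\mathbf b}_n-\mathbf b^*\|_n\le C\big)\ge0.9 .$$

*Proof.* Let $\sigma_n=(\hat{\mathbf b}_n,\nu_n)$, where $\nu_n=\|\cdot\|_n/\sqrt n$; define it arbitrarily if $n<\tau$. Let $\sigma_n'$ be the independent copy computed from days $n+1,\dots,2n$. Call two pairs $(\mathbf b,\nu)$ and $(\mathbf b',\nu')$ *$n$-close* if each norm is at most $1.01$ times the other, and $\mathbf b-\mathbf b'$ has length at most $60\sqrt{d/n}$ in both.

Given $\mathcal E_{2n}$, the first $n$ days form a uniformly chosen half $A$ of the first $2n$. In the coordinates (3) for $N=2n$, the variance formula for sampling without replacement gives

$$E\Big(\big\|\textstyle\sum_A\mathbf y_i\big\|^2\Bigm|\mathcal E_{2n}\Big)\le\dfrac d2,\qquad E\Big(\big\|\textstyle\sum_A\mathbf y_i\mathbf y_i^T-\tfrac12I\big\|^2\Bigm|\mathcal E_{2n}\Big)\le\dfrac{dH_{2n}}2 .$$

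Thus, with probability at least $0.995-o(1)$, the first sum has length at most $10\sqrt d$ and the second is $I/2+o(1)$. Lemma 4 then gives $\|\hat{\mathbf b}_n-\hat{\mathbf b}_{2n}\|_{2n}\le60\sqrt d$, and $\hat{\mathbf b}_n\mathbf X_i/\hat{\mathbf b}_{2n}\mathbf X_i=1+o(1)$ uniformly in $i\le2n$. So for large $n$, $\sigma_n$ is $n$-close to $\sigma_{2n}$ with probability at least $0.99$. The same holds for $\sigma_n'$.

These failure probabilities cannot be summed over successive doublings, so we pass to nonrandom pairs. By Lemma 1, choose $\varepsilon_n\to0$ with $P(|\hat{\mathbf b}_n-\mathbf b^*|\le\varepsilon_n)\ge0.99$. By Fubini's theorem, $\sigma_n'$ has a value $\bar\sigma_n=(\bar{\mathbf b}_n,\bar\nu_n)$ with $|\bar{\mathbf b}_n-\mathbf b^*|\le\varepsilon_n$ such that, with probability at least $0.97$, two $n$-close steps join $\sigma_n$ to $\bar\sigma_n$.

With positive probability, five $n$-close steps then join $\bar\sigma_n$ to $\bar\sigma_{2n}$ through $\sigma_n$ and $\sigma_{2n}$. Since the endpoints are not random,

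$$\bar\nu_n\le1.06\,\bar\nu_{2n},\qquad\bar\nu_n(\bar{\mathbf b}_n-\bar{\mathbf b}_{2n})\le C_1/\sqrt n$$

for all large $n$. As $\bar{\mathbf b}_n\to\mathbf b^*$, it follows that

$$\bar\nu_n(\bar{\mathbf b}_n-\mathbf b^*)\le\sum_{l\ge0}\frac{1.06^l\,C_1}{\sqrt{2^ln}}=\frac{C_2}{\sqrt n}.$$

Returning from $\bar\sigma_n$ to $\sigma_n$ in two steps proves the lemma. ∎

*Lemma 8.* Under the conditions of Theorem 3, $P(K_n\ne k)=O(\ln^{-2}n)$.

*Proof.* Multiply $\mathbf X/X_m$ by an independent lognormal factor. We may then assume that $\mathbf G=(\ln X_j)_{j\le m}$ has a nondegenerate normal density $\phi$.

Every short position risks ruin, so $\mathbf b^*\ge\mathbf 0$. Put $J=\{j:b_j^*=0\}$ and $\boldsymbol\delta=\mathbf e-E\mathbf Y$. For $j\in J$ we have $\delta_j>0$. For $j\notin J$ we have $Y_j\le1/b_j^*$ and $\delta_j=0$, since $\boldsymbol\delta\ge\mathbf 0$ and $\mathbf b^*\boldsymbol\delta=0$. All moments of $\mathbf Y$ are finite.

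Write $\ell=\ln n$, and let $c,C$ denote positive constants depending only on the law. Call an index $i\le n$ *outer* if $\phi(\mathbf G_i)\le\ell^{m+3}/n$. Call a square matrix $M$ with positive entries *robust* if $|\det M|\ge\eta\operatorname{per}M$, where per is the permanent and $\eta=\exp(-\ell^{1/3})$.

*Step 1.* The following hold with probability $1-O(\ell^{-2})$.

(i) We have $\max_i|\mathbf G_i|\le C\sqrt\ell$, so that $\max_i|\mathbf Y_i|\le n^{o(1)}$. At most $\ell^C$ indices are outer. Moreover, for all $\mathbf v\in B_0$,

$$\Big|\frac1n\sum_i\mathbf Y_i-E\mathbf Y\Big|\le n^{-1/3},\qquad\sum_i|\mathbf Y_i|^2\le Cn,\qquad\sum_{|\mathbf Y_i|\le C}(\mathbf{vY}_i)^2\ge cn|\mathbf v|^2 .$$

(ii) Every halfspace $\{\mathbf x:\mathbf{bx}<0\}$, $\mathbf b\in\mathbb R^m$, of probability at least $\ell^2/n$ contains two sample points.

(iii) For any $k+1$ distinct outer indices, the matrix with rows $((Y_{ij})_{j\in J},1)$ is robust. For any $q<k$ distinct outer indices and any $q+1$ columns from $J$, the matrix with rows $\mathbf Y_i$ and $\boldsymbol\delta$, restricted to these columns, is robust.

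Property (i) follows from normal tail bounds and the Markov and Chebyshev inequalities. For (ii), apply the $\varepsilon$-net theorem [14] to each half of the sample. For a class of VC dimension $m$ and $s\ge8/\varepsilon$, it bounds by $2(2s+1)^m2^{-\varepsilon s/2}$ the probability that $s$ independent points miss some member of probability at least $\varepsilon$.

For (iii), note that if $0<\rho\le1/2$, then $|ae^t+a'|\ge\rho(|a|e^t+|a'|)$ outside a $t$-interval of length $O(\rho)$, uniformly in $a,a'$. Let $f$ be a polynomial that is affine in each of $e^{t_1},\dots,e^{t_s}$, and let $f^\#$ have the absolute values of its coefficients. By induction on $s$, in a cube of side $L$ we have $|f|\ge\rho^sf^\#$ outside a set of volume $O(\rho L^{s-1})$.

Once the $G_{ij}$ with $j\notin J$ are fixed, each determinant in (iii) is such a polynomial in the remaining $e^{G_{ij}}$, and $f^\#$ is the permanent. The case $q=0$ is trivial. Otherwise take $\rho=\eta^{1/s}$. There are at most $n$ choices for each index, and the density at an outer point is at most $\ell^{m+3}/n$. So the expected number of violating tuples with all $|\mathbf G_i|\le C\sqrt\ell$ is at most $\ell^C\eta^c=O(\ell^{-2})$.

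*Step 2.* Assume (i)–(iii), with $n$ large. Consider either the whole sample or the sample with any one point removed. The estimates (i) persist with adjusted constants.

If $\mathbf b\in\mathbb R^m$ has nonnegative products with all points considered, then $P(\mathbf{bX}<0)<\ell^2/n$ by (ii). On the other hand, for small $c$ and every $j$,

$$P\Big(X_j>e^{c\sqrt\ell}\sum_{s\ne j}X_s\Big)\ge n^{-1/2}.$$

Hence $\min_jb_j\ge-e^{-c\sqrt\ell}|\mathbf b|$. Since $|\mathbf b|\le\mathbf{be}+2\sum_jb_j^-$, the points considered are arbitrage-free, and their maximizer has length at most 2.

From now on, $\mathbf b$ is this maximizer, $\mathbf v=\mathbf b-\mathbf b^*$ and $\theta_i=\mathbf{bY}_i=1+\mathbf{vY}_i$. By (1) and (i),

$$cn|\mathbf v|^2\le\sum_i\frac{(\mathbf{vY}_i)^2}{\theta_i}=\sum_i\mathbf{vY}_i=-n\sum_{j\in J}b_j\delta_j+O(n^{2/3}).$$

Thus $|\mathbf v|\le\varepsilon$, where $\varepsilon=e^{-c_1\sqrt\ell}$ for a constant $c_1>0$. Since $\ell\varepsilon=o(\eta)$, a robust matrix stays nonsingular when its entries are multiplied by factors $1+O(\ell\varepsilon)$.

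Suppose $i$ is not outer. Let $s_j=1$ if $b_j\ge0$, and $s_j=-1$ otherwise. The box

$$\{\mathbf x:x_j=X_{ij}(1-s_jt_j),\ 1/\ell<t_j<2/\ell\}$$

has probability at least $c\ell^{-m}\phi(\mathbf G_i)>\ell^2/n$. It therefore contains a point with $\mathbf{bx}\ge0$. This gives

$$\theta_i\ge\ell^{-1}\sum_j|b_j|Y_{ij}\ge\frac1{2\ell}.\tag6$$

Every index with $\theta_i\le\varepsilon$ is thus outer. Since the coordinates outside $J$ are bounded, such an index satisfies

$$\sum_{j\in J}b_jY_{ij}+1+O(\varepsilon)=0 .$$

By the first part of (iii), there are at most $k$ such indices.

Let $T=\{i:\theta_i<n^{-1/2}\}$. By (1) and (i),

$$\frac1n\sum_i\Big(\frac1{\theta_i}-1\Big)\mathbf Y_i=\boldsymbol\delta+O(n^{-1/3}).$$

By (6) and (i), the indices that are not outer contribute $O(\ell\varepsilon)$. The outer indices outside $T$ contribute at most $n^{-1/2+o(1)}$. So a vector $\boldsymbol\delta+O(\ell\varepsilon)$ lies in the span of $\{\mathbf Y_i:i\in T\}$. The second part of (iii) forces $|T|\ge k$. We conclude that

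$$|T|=k,\qquad\theta_i>\varepsilon\quad\text{for }i\notin T.\tag7$$

*Step 3.* Let $T$ and $\theta_i$ refer to the whole sample. If $i\notin T$, then (i) and (7) give $h_i\le C|\mathbf Y_i|^2/(n\varepsilon^2)<1/\gamma$. By Lemma 2, $i$ is not critical.

If some $i\in T$ were not critical, Lemma 2 would give $\hat{\mathbf b}^{(i)}\mathbf Y_s>\varepsilon/3$ for all $s\notin T$. The sample without $i$ would then have at most $k-1$ values below $n^{-1/2}$, contrary to (7) for that sample. Hence $K_n=k$. ∎

*Proof of Theorem 1.* Suppose (2) holds. Put $\mathbf v_n=\hat{\mathbf b}_n-\mathbf b^*$ and $\mathbf Z_n=\sum_{i\le n}(\mathbf Y_i-\mathbf e)$. By (A), the form $E[(\mathbf{vY})^2;|\mathbf Y|\le C]$ is positive definite on $B_0$ for some $C$. By (1), Lemma 1 and the strong law, there is a constant $c>0$ such that, almost surely for large $n$,

$$\mathbf v_n\mathbf Z_n=\sum_{i\le n}\frac{(\mathbf v_n\mathbf Y_i)^2}{1+\mathbf v_n\mathbf Y_i}\ge cn|\mathbf v_n|^2 .$$

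Ruin on day $n+1$ then requires $|\mathbf Z_n|\,|\mathbf Y_{n+1}|\ge cn$.

Heyde's theorem [13] states that partial sums $\zeta_n$ of centred i.i.d. variables with finite variance $\sigma^2$ satisfy $\varepsilon^2\sum_nP(|\zeta_n|\ge\varepsilon n)\to\sigma^2$ as $\varepsilon\to0$. Applied to each coordinate, it gives

$$\sum_nP(|\mathbf Z_n|\ge cn/y)\le C'(1+y^2)\qquad\text{for all }y>0 .$$

Now $\mathbf Y_{n+1}$ is independent of $\mathbf Z_n$, and $E|\mathbf Y|^2<\infty$. Integrating in $y$ and using the Borel–Cantelli lemma, we get $D_\infty<\infty$ a.s.

Conversely, the event $\{D_\infty<\infty\}$ is invariant under finite permutations, so it has probability 0 or 1. Suppose it has probability 1. Then $H_n\to0$ a.s. by Lemma 6. Let $\Omega_n$ be the event in Lemma 7. On $\Omega_n$,

$$\max_{i\le n}\Big|\frac{\mathbf b^*\mathbf X_i}{\hat{\mathbf b}_n\mathbf X_i}-1\Big|\le C\sqrt{H_n}.\tag8$$

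With positive probability $\Omega_n$ occurs infinitely often. Along these $n$, (1) and (8) give $n^{-1}\sum_{i\le n}\mathbf Y_i\to\mathbf e$. Hence $E\mathbf Y=\mathbf e$.

Suppose now that $EY_j^2=\infty$. Put $\xi=Y_j-1$, which equals $\mathbf{vY}$ for some $\mathbf v\in B_0$, and put $\xi_i=\mathbf{vY}_i$. We use a truncation familiar from sums with infinite mean; compare [15].

Let $\psi(x)=E\min(\xi^2,x^2)$. Both $\psi(x)$ and $x^2/\psi(x)$ are continuous and nondecreasing for $x>0$, and tend to infinity. The variables $\min(\xi^2,x^2)/\psi(x)$ have mean one and tend to zero as $x\to\infty$. They are dominated by $\xi^2/\psi(|\xi|)$, read as 0 when $\xi=0$. So this last variable has infinite mean. For large $n$, let $a_n$ be the least solution of $a_n^2/\psi(a_n)=4n$. Then

$$\sum_nP(|\xi|\ge a_n)=\infty,\qquad P\Big(\sum_{i\le n}\xi_i^2\ge a_n^2\Big)\le\frac{n\psi(a_n)}{a_n^2}=\frac14 .$$

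The events $\Omega_n'=\Omega_n\cap\{\sum_{i\le n}\xi_i^2<a_n^2\}$ have probability at least $1/2$. Therefore $\sum_n1_{\Omega_n'}P(|\xi|\ge a_n)$ diverges with positive probability. Otherwise it would be bounded on an event of probability at least $3/4$, whereas its integral over any such event is infinite. By the conditional Borel–Cantelli lemma, with positive probability there are infinitely many $n$ for which $\Omega_n'$ occurs and $|\xi_{n+1}|\ge a_n$.

Along these $n$, apply Lemma 4 with $N=n+1$, $A=\{1,\dots,n\}$ and $\mathbf g=-\mathbf y_{n+1}$. It shows that $\|\hat{\mathbf b}_n-\hat{\mathbf b}_{n+1}\|_{n+1}\to0$, and that the ratio of the norms $\|\cdot\|_n$ and $\|\cdot\|_{n+1}$ tends to 1 uniformly. So (8) eventually holds at time $n+1$ as well, with $2C$ in place of $C$. Consequently

$$H_{n+1}\ge\frac{(\mathbf{vX}_{n+1}/\hat{\mathbf b}_{n+1}\mathbf X_{n+1})^2}{\|\mathbf v\|_{n+1}^2}=(1+o(1))\frac{\xi_{n+1}^2}{\sum_{i\le n+1}\xi_i^2}\ge\frac12+o(1).$$

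This contradicts $H_n\to0$, so (2) holds. ∎

*Proof of Theorem 2.* Take expectations in (4), and apply Lemma 3 to $\xi_n=I_n$. ∎

*Proof of Theorem 3.* Since $K_n\le\gamma d$, Lemma 8 gives $E|K_n-k|=O(\ln^{-2}n)$. Thus $EK_n\to k$, and $\sum_n|K_n-k|/n<\infty$ a.s. Both assertions follow from (4) and Lemma 3. ∎

*Proof of Theorem 4.* Normalize so that $\mathbf{eX}_i=1$, and put $M_n=\sum_{i\le n}\ln\hat{\mathbf b}_n\mathbf X_i$. For $n>\tau$ we have the usual "be the leader" inequality $M_n\le M_{n-1}+\ln\hat{\mathbf b}_n\mathbf X_n$. Hence

$$M_n-\ln\hat S_n\le O(1)+\sum_{\tau<i\le n}\ln\frac{\hat{\mathbf b}_i\mathbf X_i}{r_i}.$$

Let $\xi_i=\min(1,\,1-\hat{\mathbf b}_{i-1}\mathbf X_i/\hat{\mathbf b}_i\mathbf X_i)$ for $i>\tau$, and $\xi_i=0$ otherwise. Lemma 2 gives $\xi_i\ge0$ and $E(\xi_i\mid\mathcal E_i)\le\gamma d/i$. By Lemma 3, $\sum_{i\le n}\xi_i=O(\ln n)$ a.s.

A term with $\xi_i\le1/2$ is at most $2\xi_i+2/i$. There are $O(\ln n)$ other terms. Each of them is at most $O(\ln n)$, because $r_i\ge1/(mi)$ and the sequence $\hat{\mathbf b}_i$ is bounded. This proves the first assertion. Since $M_n\ge\ln S_n^*$, it also gives $\liminf n^{-1}\ln(\hat S_n/S_n^*)\ge0$.

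The upper bound follows as in Lemma 9 of [4]. By Lemma 1, $r_i/\mathbf b^*\mathbf X_i\le1+\varepsilon_i|\mathbf Y_i|$ with $\varepsilon_i\to0$ a.s. Since $E|\mathbf Y|\le m$, the strong law gives $\limsup n^{-1}\ln(\hat S_n/S_n^*)\le0$. ∎
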